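# Instability of the spurious equilibria of quadratically penalised component flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding the penalty $\|I-X^TX\|^2$ to a weighted Rayleigh quotient can create critical points whose columns are not eigenvectors. This led Manton, Helmke and Mareels to change the penalty. This paper asks whether such spurious points can be stable, and proves that they cannot. The result holds for every symmetric data matrix, every penalty weight and every penalty $\|M-X^TX\|^2$ with $M$ diagonal, provided the column weights are non-zero and no two columns share both their weight and their entry of $M$. Under an explicit inequality on the parameters, the gradient flow therefore extracts minor components, principal components, or both at once, from almost every initial matrix. For $M=I$ and distinct non-zero weights, the penalty $\|I-X^TX\|^q$ is shown to be free of spurious local minima for all data if and only if $q\le 3$.

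*Keywords:* Minor component flow; Principal components; Penalty function; Strict saddle; Oja–Brockett flow

## 1. Introduction

A simple way of computing several eigenvectors of a symmetric matrix $C\in\mathbb R^{n\times n}$ without orthogonalisation is to minimise

$$f(X)=\tfrac12\operatorname{tr}\{CXNX^T\}+\tfrac14\mu\|M-X^TX\|^2 \tag{1}$$

over $X\in\mathbb R^{n\times p}$. Here $M$ and $N$ are diagonal and $\|\cdot\|$ is the Frobenius norm. The negative gradient flow of (1) is

$$\dot X=-CXN+\mu X(M-X^TX). \tag{2}$$

The obvious target is $M=I$. Manton, Helmke and Mareels [4] began with this choice, but found that it admits *spurious* critical points, meaning ones with a column which is neither null nor an eigenvector of $C$. They therefore took $M=N$, listed all the critical points, and obtained a minor component flow. This leaves the question of whether a spurious point can ever attract the flow.

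The main result, Theorem 4, is that it cannot. If $N$ is invertible and the pairs $(N_{jj},M_{jj})$ are distinct, then the Hessian has a negative eigenvalue at every spurious critical point. Nothing is assumed about the size of $\mu>0$, the spectrum of $C$ or the signs of the weights. Theorem 7 deduces that, under an explicit inequality, the positively weighted columns converge generically to minor components while the negatively weighted columns converge to principal components.

Three further results concern $M=I$. For positive definite $C$ and $N$, the value of $\mu$ at which (2) becomes a minor component flow is found exactly. For $p\ge4$ and positive definite $N$, the spurious points are shown to form continua for an open set of matrices $C$, so no finite list of critical points exists. Lastly, spurious local minima are shown to become possible exactly when the exponent of the penalty exceeds three.

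The closest earlier results are the following. The case $M=N$ is treated in [4] and extends the Oja–Brockett flow analysed in [9]. The case $M=N=I$, which determines only a subspace, is the trace-penalty model of [7]. Gao, Li and Shen [1] proved that if $N=I$ and $M$ has distinct and sufficiently large entries then every local minimum consists of the minor components. The proofs in [1,4] start from the absence of spurious critical points, and Proposition 1 shows exactly how far that approach extends. Yoshizawa [8] studies the complex critical points for $M=N$ and interprets the spurious points of [4] as non-real critical points which have become real. To the author's knowledge, their stability has not previously been determined in general. The cost function with an entrywise weighted penalty discussed in [2] is related to (1) but is not covered here.

Section 2 analyses the critical points of (1), and Section 3 draws the consequences for the flow. Section 4 specialises to $M=I$, Section 5 varies the exponent, and Section 6 gives conclusions.

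## 2. The penalised cost function

### 2.1. Assumptions and notation

Write $N=\operatorname{diag}\{N_1,\dots,N_p\}$ and $M=\operatorname{diag}\{M_1,\dots,M_p\}$, where $p\le n$. There are three standing assumptions.

- A1. $\mu>0$.
- A2. $C$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.
- A3. No $N_j$ is zero, and the points $(N_j,M_j)\in\mathbb R^2$ are distinct.

Neither half of A3 can be dropped. If $p=1$ and $N=0$ then $f$ does not depend on $C$. If two of the points coincide then $f$ is invariant under rotations mixing the corresponding columns.

Let $p_+$ and $p_-$ be the numbers of positive and negative $N_j$. A fourth assumption is needed only to identify which eigenvectors are found.

- A4. $\mu M_j>\lambda_{p_+}N_j$ whenever $N_j>0$, and $\mu M_j>\lambda_{n+1-p_-}N_j$ whenever $N_j<0$.

Dividing $f$ by $\mu$ replaces $C$ by $C/\mu$, so the proofs in Sections 2–4 take $\mu=1$. Put $S=X^TX$ and $K=M-S$. The critical points are then the solutions of

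$$CXN=XK. \tag{3}$$

With respect to $\langle A,B\rangle=\operatorname{tr}\{B^TA\}$, the Hessian is the self-adjoint operator

$$\mathcal H\xi=C\xi N-\xi K+X(X^T\xi+\xi^TX). \tag{4}$$

A critical point is a *second order point* if $\mathcal H\succeq0$, and a *strict saddle* otherwise. Every local minimum is a second order point. The columns of $X$ are denoted by $x_j$, and $[A,B]=AB-BA$.

### 2.2. Critical points

For $N_j\ne N_k$, the line through $(N_j,M_j)$ and $(N_k,M_k)$ meets the vertical axis at height

$$\gamma_{jk}=\frac{N_jM_k-N_kM_j}{N_j-N_k}.$$

**Proposition 1** (*Spurious critical points*). *Assume A1–A3. If no $\gamma_{jk}$ is positive then $f$ has no spurious critical point. If some $\gamma_{jk}$ is positive then $f$ has one for every $C$ in a non-empty open set of symmetric matrices.*

**Proof.** At a critical point, $SKN^{-1}=X^TCX$ is symmetric. Entrywise, this symmetry reads

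$$(N_j-N_k)(S^2)_{jk}=(N_jM_k-N_kM_j)S_{jk}. \tag{5}$$

By A3, $S_{jk}=0$ if $j\ne k$ and $N_j=N_k$. Multiplying (5) by $(N_j-N_k)S_{jk}$ and summing gives

$$\langle[N,S^2],[N,S]\rangle=\sum_{N_j\ne N_k}\gamma_{jk}(N_j-N_k)^2S_{jk}^2.$$

Let $s_a\ge0$ be the eigenvalues of $S$ and let $\tilde N$ represent $N$ in an orthonormal eigenbasis of $S$. The left side equals $\sum_{a,b}\tilde N_{ab}^2(s_a-s_b)^2(s_a+s_b)$. If no $\gamma_{jk}$ is positive, this sum vanishes and so $[N,S]=0$. Thus $S$ is diagonal, and (3) shows that $X$ is not spurious.

Now suppose $\gamma_{12}>0$, and first let $n=p=2$. Every non-diagonal $S\succ0$ with trace $\gamma_{12}$ satisfies (5), because $(S^2)_{12}=S_{12}\operatorname{tr}S$. Hence $C=S^{-1/2}(SKN^{-1})S^{-1/2}$ is symmetric and $X=S^{1/2}$ solves (3). This point is spurious because $X^{-1}CX=KN^{-1}$ is not diagonal.

The trace of $KN^{-1}$ is a non-constant affine function of $S_{11}$. For fixed $S_{11}$, its determinant is a non-constant affine function of $S_{12}^2$. The spectra obtained therefore fill an open set. For general $n$ and $p$, take any $C$ with such a pair of eigenvalues, embed $X$ isometrically in the corresponding invariant plane, and append null columns. □

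The choice $M=N$ is a borderline case, with every $\gamma_{jk}=0$. For $N=I$ there is no $\gamma_{jk}$, while for $M=I$ every $\gamma_{jk}$ equals one.

The stability analysis works with the rows of $X$ in a suitable basis.

**Lemma 2.** *Assume A1–A3, with $\mu=1$, and let $X$ be a critical point. There is an orthonormal basis with $Cv_a=\lambda_av_a$ such that the vectors $r_a=X^Tv_a$ satisfy*

1. *$Kr_a=\lambda_aNr_a$ for all $a$;*
2. *$r_a^TNr_b=0$ if $a\ne b$;*
3. *$r_a^Tr_b=0$ if $a\ne b$ and $\lambda_a=\lambda_b$.*

**Proof.** Part 1 is the transpose of (3) and holds in any eigenbasis. Put $G=XX^T$ and $T=XNX^T$. Since $CT=XKX^T$ is symmetric, $T$ commutes with $C$. Since $M$ commutes with $N$, (3) also gives

$$[T,G]=X[N,S]X^T=X[K,N]X^T=[C,XN^2X^T].$$

The compression of the right side to any eigenspace of $C$ is zero, and $T$ preserves that eigenspace. The compressions of $T$ and $G$ therefore commute. Diagonalising them simultaneously on each eigenspace gives parts 2 and 3. □

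### 2.3. Local stability analysis of critical points

The idea is to construct a direction in which the second derivative of $f$ is exactly zero. At a second order point, such a direction must lie in the kernel of $\mathcal H$, and this turns out to be very restrictive.

Fix $a$ with $r_a\ne0$ and define

$$g_b=r_a^Tr_b,\qquad \rho=r_a^TNr_a/g_a,\qquad z=Nr_a-\rho r_a.$$

For $b\neq a$, set $\omega_b=g_b/(\lambda_a-\lambda_b)$ if $\lambda_b\ne\lambda_a$, and $\omega_b=0$ otherwise. Lemma 2 gives

$$z^Tr_a=0,\qquad z^Tr_b=-\rho g_b,\qquad(\lambda_a-\lambda_b)\omega_b=g_b\qquad(b\ne a). \tag{6}$$

For any $\xi\in\mathbb R^{n\times p}$, write $\xi_b=\xi^Tv_b$.

**Lemma 3** (*Hessian*). *In the setting of Lemma 2, define $\xi$ by*

$$\xi_a=z+\sum_{b\ne a}\omega_br_b,\qquad \xi_b=-\omega_br_a\quad(b\ne a). \tag{7}$$

*Then $(\mathcal H\xi)_a=0$, and $(\mathcal H\xi)_b=2g_bz$ for $b\ne a$.*

**Proof.** The terms of $X^T\xi=\sum_br_b\xi_b^T$ which contain the $\omega_b$ form a skew-symmetric matrix. Hence

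$$\Delta:=X^T\xi+\xi^TX=r_az^T+zr_a^T.$$

By (4), $(\mathcal H\xi)_b=(\lambda_bN-K)\xi_b+\Delta r_b$. For $b\ne a$, Lemma 2 and (6) yield

$$(\mathcal H\xi)_b=g_bNr_a-\rho g_br_a+g_bz=2g_bz.$$

For the remaining row, put $L=\lambda_aN-K=\lambda_aN-M+S$. Then $Lr_a=0$ and $[L,N]=[S,N]$. Using $S=\sum_br_br_b^T$ and part 2 of Lemma 2,

$$Lz=[S,N]r_a=\rho g_ar_a-\sum_bg_bNr_b=-g_az-\sum_{b\ne a}g_bNr_b.$$

Furthermore, $L\sum_{b\ne a}\omega_br_b=\sum_{b\ne a}g_bNr_b$ and $\Delta r_a=g_az$. These three contributions to $(\mathcal H\xi)_a$ sum to zero. □

**Theorem 4** (*Instability*). *Assume A1–A3. At every second order point of $f$, the matrix $XX^T$ commutes with $C$, and each column of $X$ is null or an eigenvector of $C$. In particular, every spurious critical point is a strict saddle.*

**Proof.** Fix $a$ with $r_a\ne0$ and take $\xi$ from (7). By Lemma 3 and (6),

$$\langle\xi,\mathcal H\xi\rangle=-2\sum_{b\ne a}\omega_bg_b\,r_a^Tz=0.$$

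Because $\mathcal H\succeq0$, this forces $\mathcal H\xi=0$. Suppose $g_b\ne0$ for some $b\ne a$. Then $z=0$ by Lemma 3, and so $\rho=0$ by (6). Thus $Nr_a=0$, contradicting A3. The vectors $r_a$ are therefore mutually orthogonal, which means that $XX^T$ is diagonal in the basis $v_1,\dots,v_n$.

It follows that $Sr_a=\|r_a\|^2r_a$, and part 1 of Lemma 2 becomes

$$M_j=\lambda_aN_j+\|r_a\|^2\quad\text{whenever }(r_a)_j\ne0. \tag{8}$$

The points $(N_j,M_j)$ indexed by the support of $r_a$ thus lie on a line of slope $\lambda_a$. If $\lambda_a\ne\lambda_b$ then, by A3, the supports of $r_a$ and $r_b$ share at most one index. Since $r_a^Tr_b=0$, they share none. Hence $x_j=\sum_a(r_a)_jv_a$ lies in a single eigenspace of $C$. □

**Proposition 5** (*Local minima*). *Assume A1–A4. At a second order point, the columns $x_j$ are mutually orthogonal non-zero eigenvectors of $C$. Their eigenvalues $\kappa_j$ are, in some order, the $p_+$ smallest for the columns with $N_j>0$ and the $p_-$ largest for those with $N_j<0$. Moreover, $\|x_j\|^2=M_j-\kappa_jN_j/\mu$ and*

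$$(\kappa_k-\kappa_j)\big(\mu(M_jN_j-M_kN_k)-(N_j-N_k)(\kappa_jN_j+\kappa_kN_k)\big)\ge0. \tag{9}$$

**Proof.** By (3), the range of $X$ is invariant under $C$, and hence so is $\ker X^T$. Let $u\in\ker X^T$ be a unit eigenvector with eigenvalue $c$. Testing (4) with $\xi=uw^T$ for arbitrary $w$ shows that

$$cN-K\succeq0. \tag{10}$$

By Theorem 4, each non-null column $x_j$ has an eigenvalue $\kappa_j$. Multiplying the $j$th column of (3) by $x_j^T$ gives $\kappa_jN_jS_{jj}=K_{jj}S_{jj}-\sum_{k\ne j}S_{jk}^2$. Combined with (10), this yields

$$(c-\kappa_j)N_j\ge\sum_{k\ne j}S_{jk}^2/S_{jj}\ge0. \tag{11}$$

Note that (10) and (11) do not rely on A4.

Suppose $\operatorname{rank}X<p$, so that $\ker X^T\ne0$. Split the columns into $X_+$ and $X_-$ according to the sign of $N_j$. If $S_{jk}\ne0$ with $N_j>0>N_k$ then $\kappa_j=\kappa_k$, whereas (11) gives $\kappa_j<c<\kappa_k$. The ranges of $X_+$ and $X_-$ are therefore orthogonal, so one of these matrices has dependent columns. By the symmetry $(C,N)\mapsto(-C,-N)$, it may be taken to be $X_+$.

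Choose $w\ne0$ supported on the positive weights with $Xw=0$. By (10) and A4,

$$c\,w^TNw\ge w^TMw>\lambda_{p_+}w^TNw.$$

Thus every eigenvalue of $C$ on $\ker X^T$ exceeds $\lambda_{p_+}$. By (11), so does every eigenvalue on the range of $X_-$. The range of $X_+$ must then contain $p_+$ independent eigenvectors, a contradiction.

Hence $X$ has rank $p$, and (3) gives $K=\operatorname{diag}\{\kappa_jN_j\}$. The columns are therefore orthogonal, with $s_j:=\|x_j\|^2=M_j-\kappa_jN_j$. Perturb $x_j$ by $\alpha x_k/\|x_k\|$ and $x_k$ by $\beta x_j/\|x_j\|$, and put $\delta=\kappa_k-\kappa_j$. The resulting quadratic form in $(\alpha,\beta)$ has matrix

$$\begin{bmatrix}s_k+\delta N_j&\sqrt{s_js_k}\\ \sqrt{s_js_k}&s_j-\delta N_k\end{bmatrix}\succeq0.$$

Its determinant is the left side of (9). Its value at $(\sqrt{s_j},-\sqrt{s_k})$ is $\delta(N_js_j-N_ks_k)$, so $\kappa_j\le\kappa_k$ whenever $N_j>0>N_k$. By (11), the eigenvalues on $\ker X^T$ are no smaller than those of the positively weighted columns and no larger than those of the negatively weighted ones. This identifies the $\kappa_j$. □

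## 3. The mixed component flow

The following definition adapts [4, Definition 9] to both ends of the spectrum.

**Definition 6.** A flow on $\mathbb R^{n\times p}$ *extracts $(p_+,p_-)$ components of $C$* if

1. every solution exists for $t\ge0$ and has a limit $X_\infty$;
2. for Lebesgue almost every initial matrix, the columns of $X_\infty$ are orthogonal eigenvectors for the $p_+$ smallest and the $p_-$ largest eigenvalues of $C$, counted with multiplicity.

**Theorem 7** (*Mixed component flow*). *Under A1–A3, every solution of (2) converges, and for almost every initial matrix each column of the limit is null or an eigenvector of $C$. If A4 also holds then (2) extracts $(p_+,p_-)$ components of $C$.*

The proof uses a known fact which allows for non-isolated critical points. The covering argument is that of [5].

**Lemma 8.** *If $f$ is a polynomial with compact sub-level sets then every solution of $\dot X=-\operatorname{grad}f(X)$ converges to a critical point. The initial points whose limit is a strict saddle form a null set.*

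**Proof.** Solutions are bounded, and they converge by Łojasiewicz's theorem [3]. The time-one map $\varphi$ is a local diffeomorphism, with derivative $e^{-\mathcal H}$ at a critical point. By the centre-stable manifold theorem [6, Theorem III.7], each strict saddle has an open neighbourhood such that the points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover the strict saddles. The initial points in question lie in the preimages of the corresponding submanifolds under iterates of $\varphi$, and these preimages are null. □

**Proof of Theorem 7.** Since $\|X^TX\|^2\ge\|X\|^4/p$, the sub-level sets of (1) are compact. Now apply Lemma 8, Theorem 4 and Proposition 5. □

For $M=N\succ0$, A4 reads $\mu>\lambda_p$. This recovers [4, Theorem 10] without the requirement of distinct eigenvalues. For $N=I$, A4 is the lower bound on the weights assumed in [1].

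For $M=I$ and distinct non-zero weights of arbitrary signs, A4 holds whenever

$$\mu>\max_a|\lambda_a|\,\max_j|N_j|.$$

A norm bound on $C$ thus suffices to obtain principal and minor components from a single cubic flow. If $\mu$ exceeds twice this bound then (9) also fixes the order, with larger weights receiving smaller eigenvalues.

## 4. The orthonormal penalty function

In this section $M=I$, so A3 means that the $N_j$ are distinct and non-zero.

### 4.1. The threshold for the penalty weight

The next result shows how the flow actually fails when $\mu$ is too small: it loses a column.

**Proposition 9** (*Threshold*). *Assume A1–A3, with $M=I$, $C\succ0$ and $N_1>\dots>N_p>0$. If $\mu>\lambda_pN_1$ then (2) extracts $(p,0)$ components of $C$. If $\mu<\lambda_pN_1$ then $x_1(t)\to0$ for a non-empty open set of initial matrices.*

**Proof.** The first claim follows from Theorem 7. For the second, write $X=[x\ \ Y]$ and let $f_0$ be the cost function for the weights $N_2,\dots,N_p$. Then

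$$f(X)=f_0(Y)+\tfrac14+\tfrac12x^TB(Y)x+\tfrac14\|x\|^4,\qquad B(Y)=N_1C-I+YY^T.$$

The case $p=1$ is immediate, so let $p\ge2$ and let $Y$ be a global minimiser of $f_0$. Theorem 4, applied to $f_0$, shows that $B(Y)$ is diagonal in the basis $v_a$, with entries $N_1\lambda_a-1+\|r_a\|^2$, where $r_a=Y^Tv_a$. Each entry is positive, as follows.

- If $r_a\ne0$ then, by (8), the entry is $\lambda_a(N_1-N_j)$ for some $j\ge2$.
- If $r_a=0$ and $Y$ has dependent columns then (10), evaluated on $\ker Y$, gives $\lambda_aN_2\ge1$.
- If $r_a=0$ and $Y$ has rank $p-1$ then (11) gives $\lambda_a\ge\lambda_p>1/N_1$.

Hence $B\succ0$ on a compact neighbourhood $\mathcal U$ of the set of global minimisers of $f_0$. On the boundary of $\mathcal U$, $f_0\ge\min f_0+\varepsilon$ for some $\varepsilon>0$. Consider the non-empty open set of initial matrices with $Y$ in the interior of $\mathcal U$ and $f<\min f_0+\frac14+\varepsilon$. Since $f$ does not increase along solutions, $Y(t)$ cannot reach the boundary. Therefore $\frac{d}{dt}\|x\|^2\le-2x^TB(Y)x$ forces $x\to0$. □

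### 4.2. Continua of spurious critical points

As observed in [4, Appendix A], $S-S^2$ is diagonal at a critical point; this is (5) with $M=I$. A complex counterpart of the block decomposition below appears in [8].

Partition the columns into blocks $J$, namely the connected components of the graph of non-zero entries of $S$. Write $X_J$, $S_J$ and $N_J$ for the corresponding submatrices. By connectedness, a diagonal matrix commuting with $S_J$ is scalar. Hence, with $\mu=1$,

$$S_J-S_J^2=\tau I,\qquad CX_JN_J=X_J(I-S_J), \tag{12}$$

where $\tau$ depends on $J$.

A block of size one is null or an eigenvector. In a block of size $m\ge2$, the matrix $S_J$ is not scalar, so it has two eigenvalues $s$ and $1-s$ with $0\le s<\frac12$. If $s=0$ then $X_J(I-S_J)=0$, and so $CX_J=0$. Every spurious critical point therefore has a block with $m\ge2$ and $0<\tau=s(1-s)<\frac14$. Call this a *spurious block*.

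Define the Lie group

$$\mathcal G=\{g\in\mathbb R^{m\times m}:\ gN_Jg^T=\beta N_J\text{ for some }\beta>0\},$$

which has dimension $m(m-1)/2+1$. Replacing $X_J$ by $X_Jg$ multiplies its contribution to the trace term by $\beta=|\det g|^{2/m}$.

**Lemma 10.** *For a spurious block, the map $(g,U)\mapsto U^Tg^TS_JgU$ from $\mathcal G\times O(m)$ to the symmetric matrices is a submersion at $(I,I)$.*

**Proof.** Let the symmetric matrix $Z$ be orthogonal to the image of the derivative. Varying $U$ gives $[Z,S_J]=0$, so $D=ZS_J$ is symmetric and commutes with $S_J$. The Lie algebra of $\mathcal G$ consists of the matrices $\alpha I+\Omega N_J^{-1}$ with $\Omega$ skew-symmetric. Varying $g$ thus shows that $\operatorname{tr}D=0$ and that $N_J^{-1}D$ is symmetric. The latter makes $D$ diagonal, and hence scalar. Therefore $D=0$, and $Z=0$ because $S_J$ is invertible. □

**Proposition 11** (*Continua*). *Assume A1 and A3, with $M=I$ and $N\succ0$, and let $1\le k\le p/2$. For every $C$ in a non-empty open set of positive definite matrices, $f$ has a manifold of spurious critical points of dimension $(k-1)(p-k-1)$.*

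**Proof.** By embedding in an invariant subspace, it suffices to take $n=p$. Let $\mathcal O_s$ be the manifold, of dimension $k(p-k)$, of symmetric matrices with eigenvalues $s$ and $1-s$ of multiplicities $k$ and $p-k$. Fix $s\in(0,\frac12)$ and choose $S\in\mathcal O_s$ with no zero entry. Put

$$\tau=s(1-s),\qquad X=S^{1/2},\qquad C=\tau S^{-1/2}N^{-1}S^{-1/2}.$$

Then $X$ is a critical point consisting of one spurious block, and $\det(CN)=s^{p-k}(1-s)^k$. This expression has positive derivative in $s$ on $(0,\frac12)$.

For $C'$ near $C$, define $s'$ near $s$ by the same determinant relation. Put $\tau'=s'(1-s')$ and $X'=(\tau'/\tau)^{1/2}C'^{-1/2}C^{1/2}X$. Then $X'^TC'X'=\tau'N^{-1}$, so $S'=X'^TX'$ has the same determinant as the members of $\mathcal O_{s'}$.

By Lemma 10, the map $g\mapsto g^TSg$ is transversal to $\mathcal O_s$ at $I$, and transversal intersections persist under small perturbations. The $g\in\mathcal G$ near $I$ with $g^TS'g\in\mathcal O_{s'}$ therefore form a non-empty manifold of dimension

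$$\tfrac12p(p-1)+1+k(p-k)-\tfrac12p(p+1)=(k-1)(p-k-1).$$

Each such $g$ has $|\det g|=1$, so $\beta=1$ and $g^TN^{-1}g=N^{-1}$. The invertible matrix $Y=X'g$ then satisfies $Y^TC'YN=\tau'I=Y^TY(I-Y^TY)$, which implies (3). It is spurious because $Y^{-1}C'Y=(I-Y^TY)N^{-1}$ is not diagonal. □

In this construction $\lambda_p\le\mu(1-s)/\min_jN_j$. If $\max_jN_j<2\min_jN_j$ and $s$ is close to $\frac12$, the continua therefore occur above the threshold of Proposition 9, where (2) is a minor component flow.

## 5. Other powers of the penalty

Away from $X^TX=I$, raising the penalty to another power affects the equation for a critical point only through the value of $\mu$. It can nevertheless change the stability. For $q>0$, define

$$F_q(X)=\operatorname{tr}\{CXNX^T\}+\mu\|I-X^TX\|^q.$$

**Theorem 12** (*Critical exponent*). *Assume A1–A3 with $M=I$.*

1. *If $0<q\le3$ then each column of every local minimum of $F_q$ is null or an eigenvector of $C$.*
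2. *If $q>3$, $n=p=2$ and $N\succ0$ then, for some $C\succ0$, $F_q$ has a local minimum whose columns are non-zero and are not eigenvectors of $C$.*

**Proof.** Let $q\le3$ and let $X$ be a local minimum. If $S=I$ then $X$ is a critical point of the trace term subject to $X^TX=I$, so $CXN=X\Lambda$ with $\Lambda$ symmetric. Then $X^TCX$ commutes with $N$, so $\Lambda$ is diagonal, as required.

If $S\ne I$ then $X$ is a critical point of (1) with penalty weight $\mu'=q\mu\|I-S\|^{q-2}$. Suppose it has a spurious block $J$, of size $m$. By (12), applied to $C/\mu'$, this block contributes $A=\mu'm\tau>0$ to the trace term.

For $t$ near $\tau$, modify the spectrum of $S_J$ by replacing one pair $s,1-s$ with the two roots of $\sigma(1-\sigma)=t$. Lemma 10 provides a smooth curve $g(t)\in\mathcal G$ with $g(\tau)=I$ such that $g^TS_Jg$ has the modified spectrum. Comparing determinants gives $\beta^m=t/\tau$. The two roots contribute $1-2t$ to $\|I-S\|^2$, and $X_Jg$ remains orthogonal to the other blocks. Replacing $X_J$ by $X_Jg(t)$ therefore gives $F_q$ the value

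$$h(t)=\text{const}+A(t/\tau)^{1/m}+\mu(b-2t)^{q/2},$$

where $b\ge1$ is a constant. Using $h'(\tau)=0$,

$$h''(\tau)=\frac{A}{m\tau}\left(\frac{q-2}{b-2\tau}-\frac{1-1/m}{\tau}\right).$$

Since $\tau<\frac14$, $m\ge2$ and $q\le3$, the first fraction in parentheses is less than two and the second is greater than two. Thus $h''(\tau)<0$, a contradiction. This proves part 1.

For part 2, choose $\tau$ with $1/(2q-2)<\tau<\frac14$, and a non-diagonal $S_0\succ0$ with trace one and determinant $\tau$. Put

$$d=q\mu\sqrt\tau\,(1-2\tau)^{q/2-1},\qquad C=d\sqrt\tau\,S_0^{-1/2}N^{-1}S_0^{-1/2},$$

so that $\det(CN)=d^2$. For any $X$, let $y=|\det X|$. The arithmetic–geometric mean inequality gives $\operatorname{tr}\{CXNX^T\}\ge2dy$. Also, $\|I-S\|^2=(1-\operatorname{tr}S)^2+1-2y^2$. Near $X_0=S_0^{1/2}$, therefore,

$$F_q(X)\ge\psi(y):=2dy+\mu(1-2y^2)^{q/2},$$

with equality at $X_0$. The choice of $d$ gives $\psi'(\sqrt\tau)=0$, while

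$$\psi''(\sqrt\tau)=2q\mu(1-2\tau)^{q/2-2}\big((2q-2)\tau-1\big)>0.$$

Hence $X_0$ is a local minimum. Both off-diagonal entries of $X_0^{-1}CX_0=d\sqrt\tau\,S_0^{-1}N^{-1}$ are non-zero, so neither column is an eigenvector. □

## 6. Conclusion

Under A1–A3, the spurious critical points of (1) were proved to be strict saddles. The diagonal target $M$ therefore need not be designed to remove them. Once A4 holds, (2) extracts the desired components, from both ends of the spectrum if the weights have both signs. For the target $M=I$ set aside in [4], the threshold for $\mu$ was found when $C$ and $N$ are positive definite, and three was identified as the largest exponent which excludes spurious local minima for all data. Whether the exponents $2<q\le3$ also exclude them for other diagonal targets is left open.
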